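# Higher Moment Small Gain Theorems for Stochastic Continuous-time Linear Networked Systems with Uncertain Noise Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable, strictly proper linear system in feedback with independent multiplicative white noises is mean square stable exactly when $\rho<1$. Here $\rho$ is the spectral radius of the variance-weighted matrix of squared $\mathcal H_2$ norms. We extend this small gain theorem to every real moment order $p\ge2$, allowing the noise amplitudes to be uncertain. Suppose that the moments of each amplitude are bounded by the past moments of its channel signal, up to an offset. We prove that the $p$th moment of the state is bounded for all such uncertainties if and only if $(p-1)\rho<1$, for any order and any number of channels. For $0<\rho<1$, the worst-case tail exponent is exactly $1+1/\rho$. We also treat a single weighted energy constraint on sample paths. If it is imposed along a deterministic sequence of times, we again obtain an exact condition, whose constant is the square of the largest zero of a Hermite function. If it is imposed at all times, we determine the threshold within a factor $e$. Exact limitations for single input static state feedback follow.

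## I. Introduction

Stability under multiplicative noise has been studied through input-output norms for more than fifty years. Willems and Blankenship [2] gave frequency domain criteria. Hinrichsen and Pritchard [3] computed stability radii for structured stochastic perturbations, and Dragan, Halanay and Stoica [4] proved a stochastic small gain theorem. For discrete-time networks, Lu and Skelton [5] and Elia [6] reduced mean square stability to a spectral radius test.

Pushpak, Diwadkar and Vaidya [1] proved the continuous-time version, $\rho<1$, which is our starting point. Filo and Bamieh [7] extended it to correlated noises and convolution systems. Appleby and Tai [8] treat delayed diffusion, and Briat [9] treats systems on Hilbert spaces. These criteria all concern the second moment.

Multiplicative noise produces heavy tails [10], about which the second moment says little. Higher moments of a fixed linear equation can be studied through moment Lyapunov exponents [11] or, for even orders, through lifted equations whose size grows with the order [12]. Sufficient conditions follow from the martingale inequalities of Zakai [13] and Davis [14], or from hypercontractivity. Such bounds are familiar for stochastic heat equations [15], [16]. Jiao and Keller-Ressel [17] bound tail indices of stochastic gradient diffusions by comparison with Pearson diffusions. To our knowledge, no small gain condition has been shown to be both necessary and sufficient above the second moment for a general nominal system.

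Our contributions are as follows. Throughout, the nominal system is stable and strictly proper, the noises are independent, and $p\ge2$ is real.

1. We introduce *moment bounded* uncertainty, which contains the channels of [1]. Robust boundedness of the $p$th moment is equivalent to $(p-1)\rho<1$, and to an LMI whose size does not depend on $p$ (Theorem 13). The same theorem identifies the threshold for exponential stability and the worst-case tail exponent.
2. For a weighted pathwise energy constraint imposed along a sequence of times, we find the exact threshold. For the same constraint imposed at all times, we find the best universal sufficient constant and show that it is within a factor $e$ of necessary for every nominal system (Theorem 16).
3. We extend the single input limitation of [1] to all these moment orders (Theorem 17).

Sufficiency in Theorem 13 is a short consequence of Zakai's inequality. The main work is the converse, which must hold for every nominal system. We construct one admissible uncertainty under which sampled outputs converge to a Student distribution with $1+1/\rho$ degrees of freedom. Driving the outputs to their peaks one at a time is an idea from deterministic $\ell^1$ robustness [18]. Self-similar martingales with prescribed marginals appear in [19]. The use of Hermite functions and square root boundaries in Theorem 16 comes from [14].

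Our necessity results concern classes of uncertainty. For $p>2$ this is unavoidable: Section VI shows that $\rho$ does not determine $p$th moment stability of the single linear loop of [1].

## II. Preliminaries and Definitions

Let $W_1,\dots,W_m$ be independent standard Wiener processes with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. Consider the Itô equation

$$dx=Ax\,dt+\sum_{\ell=1}^m B_\ell w_\ell\,dW_\ell,\qquad z_\ell=C_\ell x,\qquad x(0)=x_0\in\mathbb R^n. \tag{1}$$

Here $B_\ell$ are the columns of $B$ and $C_\ell$ are the rows of $C$. We call $\mathbb G=(A,B,C)$ the nominal system and $w_\ell$ the noise amplitude of channel $\ell$. Each channel has a given level $\sigma_\ell>0$. The *linear loop* of [1] is the case $w_\ell=\sigma_\ell z_\ell$.

**Assumption 1.** The matrix $A$ is Hurwitz and $x_0$ is deterministic. The process $w$ is progressively measurable, and $E\int_0^T|w|^2dt<\infty$ for every finite $T$.

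This assumption is in force throughout.

**Notation 2.** Put

$$g_{ij}(t)=C_ie^{At}B_j,\qquad \tilde G_{ij}=\int_0^\infty g_{ij}(t)^2dt,\qquad \tilde\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2).$$

Let $H=\tilde G\tilde\Sigma$, and let $\rho=\rho(H)$ be its spectral radius. The mean square norm is given by $\|\mathbb G\|_{MS}^2=\max_i\sum_j\tilde G_{ij}$.

For random variables, $\|\xi\|_q=(E|\xi|^q)^{1/q}$. We write $\xi\preceq\xi'$ if $\Pr(\xi>r)\le\Pr(\xi'>r)$ for all $r$. The letter $\kappa$ denotes a positive constant that may change from line to line.

Variation of constants gives

$$z_i(t)=C_ie^{At}x_0+\sum_j\int_0^tg_{ij}(t-s)w_j(s)\,dW_j(s). \tag{2}$$

We also use the Collatz–Wielandt formula for a nonnegative matrix $M$:

$$\rho(M)=\inf_{a>0}\max_i\,(Ma)_i/a_i. \tag{3}$$

**Definition 3.** A solution of (1) is *$p$th moment bounded* if $\sup_tE|x(t)|^p<\infty$. A family of solutions is *$p$th moment exponentially stable* if there are $\kappa,\alpha>0$ such that all its members satisfy $E|x(t)|^p\le\kappa e^{-\alpha t}|x_0|^p$.

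**Theorem 4** ([1]). *The linear loop is mean square exponentially stable if and only if $\rho<1$.*

The next inequality goes back to Zakai [13]. We include a proof of the form we need.

**Lemma 5.** *Let $p\ge2$ and $M(t)=M_0+\sum_j\int_0^tf_j\,dW_j$, where $M_0\in\mathbb R$ and each $\|f_j(\cdot)\|_p$ is locally bounded. Then*

$$\|M(t)\|_p^2\le M_0^2+(p-1)\sum_j\int_0^t\|f_j(s)\|_p^2\,ds.$$

**Proof.** Let $\phi=E|M|^p$. By the Burkholder–Davis–Gundy (BDG) inequality, the stochastic integral in Itô's formula for $|M|^p$ is a martingale. Hölder's inequality then gives, almost everywhere,

$$\phi'=\tfrac{p(p-1)}2\sum_jE\big[|M|^{p-2}f_j^2\big]\le\tfrac{p(p-1)}2\,\phi^{1-2/p}\sum_j\|f_j\|_p^2.$$

Integrate the derivative of $(\varepsilon+\phi)^{2/p}$ and let $\varepsilon\downarrow0$. ∎

Let $\psi_\nu(r)=e^{r^2/4}D_\nu(r)$, where $D_\nu$ is the parabolic cylinder function. For a nonnegative integer $\nu$ this is the monic Hermite polynomial $He_\nu$. For all real $\nu$ we have [21]

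$$\psi_\nu''-r\psi_\nu'+\nu\psi_\nu=0,\qquad \psi_\nu'=\nu\psi_{\nu-1},\qquad (e^{-r^2/2}\psi_{\nu-1})'=-e^{-r^2/2}\psi_\nu, \tag{4}$$

and $\psi_\nu(r)/r^\nu\to1$ as $r\to+\infty$. For $\nu>0$, the function $\psi_\nu$ has a largest real zero, denoted $\eta_\nu$. For instance, $\eta_2^2=1$, $\eta_3^2=3$ and $\eta_4^2=3+\sqrt6$.

**Lemma 6.** *Let $p\ge2$ and $u(y,s)=s^{p/2}\psi_p(y/\sqrt s)$ for $s>0$. Then $\eta_p\ge\sqrt{p-1}$ and $u_s+\frac12u_{yy}=0$. Moreover, $u_y\le yu_{yy}$ whenever $y\ge\eta_p\sqrt s$.*

**Proof.** The equation for $u$ is the first identity in (4). Integrating the third identity from $r$ to $\infty$ shows successively that $\psi_{p-1},\psi_{p-2},\psi_{p-3}$ are positive on $[\eta_p,\infty)$. Hence $\psi_p',\psi_p''>0$ and $\psi_p'''\ge0$ there. Differentiating the first identity gives, on that interval,

$$r\psi_p''=\psi_p'''+(p-1)\psi_p'\ge(p-1)\psi_p'.$$

This proves $u_y\le yu_{yy}$. At $r=\eta_p$ we also have $\psi_p''=\eta_p\psi_p'$. Therefore $\eta_p>0$ and $\eta_p^2\ge p-1$. ∎

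## III. Stochastic Uncertainty Modeling

As in [1], the plant, the controller and the mean channel gains are absorbed into $\mathbb G$. What remains in channel $\ell$ is the zero mean signal $w_\ell\,dW_\ell$. We replace the identity $w_\ell=\sigma_\ell z_\ell$ by a bound on the gain from $z_\ell$ to $w_\ell$. The first model measures that gain through moments.

**Definition 7.** The uncertainty $w$ is *moment bounded*, with offset $d\ge0$ and memory $h\in[0,\infty]$, if for every $\ell$ and every $q\ge2$ the function $\|w_\ell(\cdot)\|_q$ is locally bounded and

$$\|w_\ell(t)\|_q^2\le\sigma_\ell^2\Big(d+\sup_{(t-h)^+\le s\le t}\|z_\ell(s)\|_q^2\Big),\qquad t\ge0. \tag{5}$$

This class does not depend on the moment order under study. It contains:

- the linear loop, and all adapted amplitudes with $|w_\ell|\le\sigma_\ell|z_\ell|$;
- delayed amplitudes $w_\ell(t)=\sigma_\ell z_\ell(t-\tau_\ell(t))$ with deterministic $\tau_\ell(t)\in[0,t]$;
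- the signal-to-noise ratio model $w_\ell(t)=\sigma_\ell\|z_\ell(t)\|_2$;
- channels with a noise floor, $w_\ell=\sigma_\ell(d+z_\ell^2)^{1/2}$.

The second model measures the gain through energy along sample paths. Fix weights $\theta_1,\dots,\theta_m>0$ and put

$$\mathcal E_w(t)=\sum_\ell\frac{\theta_\ell}{\sigma_\ell^2}\int_0^tw_\ell^2\,ds,\qquad \mathcal E_z(t)=\sum_\ell\theta_\ell\int_0^tz_\ell^2\,ds.$$

**Definition 8.** The uncertainty is *energy bounded*, with offset $d\ge0$, if

$$\mathcal E_w(t)\le d+\mathcal E_z(t)\quad\text{almost surely} \tag{6}$$

for every $t$. It is *sequentially energy bounded* if (6) holds along some deterministic sequence $t_k\to\infty$.

The sequential form is a sample path version of the integral quadratic constraint used in [20]. If each $w_\ell$ is obtained from $z_\ell$ by a causal operator of $L^2$ gain at most $\sigma_\ell$, then $w$ is energy bounded for every choice of weights.

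**Remark 9.** Both models restrict only the noise amplitudes. A delay or a nonlinearity in the mean part of a channel changes the nominal system and is not covered.

## IV. Higher Moment Stability Analysis

We first construct the worst-case uncertainty. Suppose that $\rho>0$, and fix a nonzero vector $c\ge0$ with $Hc=\rho c$. For $R\in[0,\infty]$ define

$$a_R(y)=\rho\,\big(1+\min(y^2,R)\big),\qquad f_R(y)=\frac1{a_R(y)}\exp\Big(-\int_0^y\frac{s\,ds}{a_R(s)}\Big).$$

The function $f_R$ is even, positive and at most $1/\rho$. For $r>0$,

$$\int_r^\infty f_R\,dy\le\frac1r\int_r^\infty yf_R\,dy\le\frac1r .$$

Let $\pi_R$ be the probability law with density proportional to $f_R$. Since $f_R(y)$ is continuous in $R$, these bounds show that $R\mapsto\pi_R$ is continuous in total variation on $[0,\infty]$.

The density of $\pi_\infty$ is proportional to $(1+y^2)^{-1-1/(2\rho)}$. Thus $\pi_\infty$ is a scaled Student law with tails of order $r^{-1-1/\rho}$, and

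$$\int|y|^p\,d\pi_\infty=\infty\quad\Longleftrightarrow\quad(p-1)\rho\ge1. \tag{7}$$

For finite $R$, consider the scalar diffusion

$$dX=-\tfrac12X\,dt+\sqrt{a_R(X)}\,d\beta, \tag{8}$$

where $\beta$ is a Wiener process. It is nondegenerate and has Lipschitz coefficients. Its normalized speed measure is $\pi_R$, so $\pi_R$ is invariant.

The first lemma reproduces this law at any chosen output, whatever the impulse responses are.

**Lemma 10.** *Let $c_i>0$, $R<\infty$ and $t_0\ge1$, and let a bounded $w$ be given on $[0,t_0)$. For each $T>t_0$ it has a continuation to $[t_0,T)$ of the form*

$$w_j(t)=\sigma_j\sqrt{c_j\big(1+\min(X(t)^2,R)\big)},\qquad j=1,\dots,m, \tag{9}$$

*where $X(t)$ has law $\pi_R$ for every $t$. These continuations can be chosen so that $z_i(T)/\sqrt{c_i}$ converges in law to $\pi_R$ as $T\to\infty$.*

**Proof.** Define the deterministic functions

$$k_j(t)=\sigma_j\sqrt{\frac{c_j}{\rho c_i}}\;g_{ij}(T-t),\qquad v(t)=\frac1T+\int_{t_0}^t\sum_jk_j(s)^2ds.$$

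Then $v(T)\to(Hc)_i/(\rho c_i)=1$. Let $\chi$ be a function of $W_1(1)$ with law $\pi_R$. Let $M$ be the strong solution of

$$dM=\sqrt{a_R(M/\sqrt v)}\,\sum_jk_j\,dW_j,\qquad M(t_0)=\chi/\sqrt T,$$

and put $X=M/\sqrt v$. Then

$$dX=-\tfrac12X\,d(\log v)+\sqrt{a_R(X)}\;v^{-1/2}\sum_jk_j\,dW_j .$$

The driving martingale has quadratic variation $\log(v(t)/v(t_0))$. So $X$ is the diffusion (8), started from $\pi_R$ and run on a deterministic clock. Hence every $X(t)$ has law $\pi_R$.

Define $w$ by (9). Then $g_{ij}(T-t)w_j(t)=\sqrt{c_i\,a_R(X(t))}\,k_j(t)$, and therefore

$$\frac{z_i(T)}{\sqrt{c_i}}=\frac{C_ie^{A(T-t_0)}x(t_0)}{\sqrt{c_i}}+\sqrt{v(T)}\,X(T)-\frac\chi{\sqrt T}.$$

The first and last terms tend to zero almost surely. ∎

We now raise $R$ slowly enough that each new amplitude is dominated by an output already produced.

**Lemma 11.** *Let $\rho>0$ and $x_0=0$. There is a process $w$, adapted to the filtration of $W$ and bounded on finite intervals, with the following properties.*

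*(i) For every $j$ and $t$ there is a deterministic $s\le t$ such that $w_j(t)^2\preceq\sigma_j^2\big(2c_j+z_j(s)^2\big)$.*

*(ii) For every $i$ with $c_i>0$ there are deterministic times $T_{k,i}\to\infty$ such that $z_i(T_{k,i})/\sqrt{c_i}$ converges in law to $\pi_\infty$.*

*In particular, $w$ is moment bounded with offset $2\max_jc_j$ and infinite memory.*

**Proof.** Let $F_R$ be the distribution function of $X^2$ when $X$ has law $\pi_R$. Choose $0=R_0<R_1<\cdots$, tending to infinity, such that

$$F_{R_k}(y)<F_{R_{k+1}}(y+1)\qquad(0\le y\le R_{k+1}). \tag{10}$$

To see that this is possible, fix $N$. The function $F_R(y+1)-F_R(y)$ has a positive minimum over $(R,y)\in[0,N]^2$, and $R\mapsto F_R$ is uniformly continuous in the supremum norm. So steps of a fixed positive size satisfy (10) while $R_{k+1}\le N$.

Set $w=0$ on $[0,1)$ and proceed in rounds $k=0,1,\dots$. In round $k$, apply Lemma 10 with $R=R_k$ once for each $i$ with $c_i>0$, on consecutive intervals. Let $T_{k,i}$ be the end of the interval assigned to $i$.

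Convergence in law to a continuous distribution implies uniform convergence of distribution functions. We can therefore take each interval of length at least one, and so long that two conditions hold. First, the distribution function of $z_i(T_{k,i})/\sqrt{c_i}$ is uniformly within $2^{-k}$ of that of $\pi_{R_k}$. Second, by (10),

$$\Pr\big(z_i(T_{k,i})^2/c_i\le y\big)\le F_{R_{k+1}}(y+1)\qquad(0\le y\le R_{k+1}). \tag{11}$$

The first condition gives (ii).

If $X$ has law $\pi_{R_{k+1}}$, then

$$\min(X^2,R_{k+1})\preceq1+z_i(T_{k,i})^2/c_i. \tag{12}$$

Indeed, compare the two distribution functions at a point $r$. For $r<1$ the right one vanishes, and for $r\ge R_{k+1}$ the left one equals one. In the remaining case use (11) with $y=r-1$.

By (9) and (12), property (i) holds in round $k+1$ with $s=T_{k,j}$ whenever $c_j>0$. It is immediate in round $0$, where $w_j^2=\sigma_j^2c_j$, and when $c_j=0$, where $w_j=0$. Finally, (i) and Minkowski's inequality in $L^{q/2}$ give (5). ∎

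Strictly above the threshold, neither the offset nor the infinite memory is needed.

**Lemma 12.** *Let $p\ge2$ and $(p-1)\rho>1$. There are an initial state and a moment bounded uncertainty, with zero offset and finite memory, such that $\limsup_{t\to\infty}t^{-1}\log E|x(t)|^p>0$.*

**Proof.** Choose $\delta>0$ with $(p-1)\rho\ge1+\delta$. Apply Lemma 11 with the variances $\sigma_j^2/(1+\delta)$, and call the resulting processes $\bar w,\bar z$. Property (i) gives, for all $q\ge2$,

$$\|\bar w_j(s)\|_q^2\le\sigma_j^2\max\Big\{\sup_{r\le s}\|\bar z_j(r)\|_q^2,\ \frac{2c_j}\delta\Big\}. \tag{13}$$

For each $k$, consider the nonnegative random variable whose survival function is

$$r\mapsto\min_{j:\,c_j>0}\Pr\Big(\sqrt{\delta/(2c_j)}\;|\bar z_j(T_{k,j})|>r\Big).$$

All its moments are finite. By property (ii), (7) and Fatou's lemma, its $p$th moment tends to infinity with $k$. Fix a large $k$, call this variable $\chi$, and put $s_j=T_{k,j}$. Then

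$$\|\chi\|_p>1,\qquad \frac{2c_j}\delta\|\chi\|_q^2\le\|\bar z_j(s_j)\|_q^2\quad(q\ge2,\ c_j>0). \tag{14}$$

Take $T>\max_js_j$ and $t_N=1+NT$. Let $\chi_1,\chi_2,\dots$ be copies of $\chi$ and let $\varepsilon_0,\varepsilon_1,\dots$ be uniform signs. Choose them all independent and realize them as functions of $W_1(1)$. Let $\bar w^{(N)},\bar z^{(N)}$ be the copies of $\bar w,\bar z$ built from $W(t_N+\cdot)-W(t_N)$. Set $w=0$ on $[0,1)$ and

$$w(t_N+s)=\varepsilon_N\chi_1\cdots\chi_N\,\bar w^{(N)}(s),\qquad0\le s<T,\quad N\ge0.$$

Since $c_j>0$ implies $C_j\ne0$, we can choose $x_0$ with $(C_jx_0)^2\ge2c_j/\delta$ for all $j$.

By (2), $z_j(t_N+s)$ equals $\varepsilon_N\chi_1\cdots\chi_N\bar z_j^{(N)}(s)$ plus a term that does not involve $\varepsilon_N$. Average over $\varepsilon_N$ and use $|a+b|^q+|a-b|^q\ge2|b|^q$. Together with independence, this gives

$$\|z_j(t_N+s)\|_q\ge\|\chi\|_q^N\|\bar z_j(s)\|_q,\qquad \|w_j(t_N+s)\|_q=\|\chi\|_q^N\|\bar w_j(s)\|_q. \tag{15}$$

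Let $c_j>0$, and multiply (13) by $\|\chi\|_q^{2N}$. By (15), the first entry of the maximum is then at most $\sup_{r\le s}\|z_j(t_N+r)\|_q^2$. By (14) and (15), the second is at most $\|z_j(t_{N-1}+s_j)\|_q^2$ if $N\ge1$. If $N=0$, it is at most $z_j(0)^2$. Channels with $c_j=0$ have $w_j=0$.

Thus (5) holds with $d=0$ and $h=2T+1$. Exponential growth follows from (15) with $q=p$ and $s=s_j$. ∎

We can now prove the main result.

**Theorem 13.** *Under Assumption 1, the following are equivalent for each real $p\ge2$.*

*(a) The solution of (1) is $p$th moment bounded for every initial state and every moment bounded uncertainty, of any offset and memory.*

*(b) There are $\mathcal Q>0$ and $\alpha_1,\dots,\alpha_m>0$ such that*

$$A\mathcal Q+\mathcal QA^\top+\sum_\ell\alpha_\ell B_\ell B_\ell^\top<0,\qquad \alpha_\ell>(p-1)\sigma_\ell^2\,C_\ell\mathcal QC_\ell^\top\quad(\ell=1,\dots,m).$$

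*(c) $(p-1)\,\rho(\tilde G\tilde\Sigma)<1$.*

*When all $\sigma_\ell$ equal $\sigma$, these conditions read*

$$(p-1)\,\sigma^2\inf_{\Theta>0\ \mathrm{diagonal}}\|\Theta^{-1}\mathbb G\Theta\|_{MS}^2<1.$$

*Furthermore:*

*(i) If (c) holds, then $E|x(t)|^p\le\kappa(|x_0|^2+d)^{p/2}$, uniformly over $t$, $x_0$, $d$ and the moment bounded uncertainties with offset $d$. For each finite $h$, the solutions with zero offset and memory $h$ form a $p$th moment exponentially stable family.*

*(ii) If $(p-1)\rho>1$, this exponential stability fails for some finite $h$.*

*(iii) Let $0<\rho<1$, $x_0=0$ and $d>0$. With the supremum taken over all times and all moment bounded uncertainties with offset $d$,*

$$\lim_{r\to\infty}\frac{\log\,\sup_{w,t}\Pr(|x(t)|>r)}{\log r}=-\Big(1+\frac1\rho\Big).$$

**Proof.** *(b) ⇔ (c).* For a vector $\alpha>0$, let

$$\mathcal Q_\alpha=\int_0^\infty e^{At}\sum_\ell\alpha_\ell B_\ell B_\ell^\top e^{A^\top t}dt.$$

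Then $C_i\mathcal Q_\alpha C_i^\top=(\tilde G\alpha)_i$. Every solution of the first inequality in (b) exceeds $\mathcal Q_\alpha$. Conversely, $\mathcal Q_\alpha+\varepsilon\int_0^\infty e^{At}e^{A^\top t}dt$ is a positive definite solution for every $\varepsilon>0$. So (b) holds exactly when $(p-1)\tilde\Sigma\tilde G\alpha<\alpha$ for some $\alpha>0$. By (3), this is (c). The formula for equal levels is (3) applied to $\tilde G$, with $a_j=\Theta_{jj}^2$.

*(c) ⇒ (a) and (i).* Let $Y_i=\sup_{t\le T}\|z_i(t)\|_p^2$, which is finite. Fix $t$ in (2) and apply Lemma 5. With (5), this gives the componentwise bound

$$Y\le\kappa|x_0|^2\mathbf 1+(p-1)H(d\mathbf 1+Y).$$

The matrix $I-(p-1)H$ has a nonnegative inverse. Hence $Y_i\le\kappa(|x_0|^2+d)$, independently of $T$. By (5), a bound of the same form holds for $\|w_j(t)\|_p^2$. Lemma 5, applied to each coordinate of $x(t)$, gives the first claim in (i).

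Now let $d=0$ and $h<\infty$. Put

$$(H_\lambda)_{ij}=\sigma_j^2\int_0^\infty e^{\lambda t}g_{ij}(t)^2dt.$$

Choose $\lambda>0$ so small that $A+\frac\lambda2I$ is Hurwitz and $(p-1)e^{\lambda h}\rho(H_\lambda)<1$. For $Y_i=\sup_{t\le T}e^{\lambda t}\|z_i(t)\|_p^2$, the same argument gives

$$Y\le\kappa|x_0|^2\mathbf 1+(p-1)e^{\lambda h}H_\lambda Y.$$

Thus $\|w_j(t)\|_p^2\le\kappa e^{-\lambda t}|x_0|^2$, and Lemma 5 gives the same decay for each coordinate of $x$.

*(a) ⇒ (c).* Suppose that $(p-1)\rho\ge1$ and take the uncertainty of Lemma 11. By (7) and Fatou's lemma, $E|z_i(T_{k,i})|^p\to\infty$ when $c_i>0$. So (a) fails.

*(ii).* This is Lemma 12.

*(iii).* Apply (i) and Markov's inequality for each order in $[2,1+1/\rho)$. The upper limit is then at most $-(1+1/\rho)$. For the lower limit, scale $c$ so that $2\max_jc_j\le d$, and choose $i$ with $c_i>0$. Lemma 11 gives

$$\sup_{w,t}\Pr(|x(t)|>r)\ge\pi_\infty\big(\{y:\sqrt{c_i}\,|y|>|C_i|\,r\}\big).$$

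The right side is of order $r^{-1-1/\rho}$. ∎

**Remark 14.** For equal levels, the critical level for the $p$th moment is

$$\sigma_p^*=\frac{\sigma_2^*}{\sqrt{p-1}},$$

where $\sigma_2^*=\rho(\tilde G)^{-1/2}$ is the mean square value found in [1]. At $\sigma=\sigma_p^*$, robust boundedness fails. We make no claim about exponential stability with finite memory at that one value.

For the linear loop itself, both directions of Theorem 4 can be strengthened. Part (b) below uses the hypercontractive comparison that Lê [16] used for the stochastic heat equation.

**Corollary 15.** *Consider the linear loop, and put $p_*=1+1/\rho$, with $p_*=\infty$ if $\rho=0$.*

*(a) If $\rho<1$, the loop is $p$th moment exponentially stable for all $0<p<p_*$.*

*(b) If $\rho\ge1$, it is not $p$th moment exponentially stable for any $p\ge p_*$.*

**Proof.** Part (a) follows from Theorem 13(i) with $h=0$, and from Jensen's inequality when $p<2$.

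For (b), it suffices to treat $p=p_*\in(1,2]$. Nelson's inequality [22] states that a square integrable Wiener functional with chaos expansion $F=\sum_kF_k$ satisfies

$$\sum_k(p-1)^k\|F_k\|_2^2\le\|F\|_p^2.$$

Picard iteration shows that the $k$th chaos component of $x(t)$ is homogeneous of degree $k$ in $(\sigma_1,\dots,\sigma_m)$. Apply the inequality to each coordinate of $x(t)$. Exponential stability of the $p$th moment would then give mean square exponential stability at the variances $(p-1)\sigma_\ell^2$. The spectral radius at those variances is one, which contradicts Theorem 4. ∎

### A. Pathwise energy constraints

For the weights in Definition 8, put

$$\gamma=\max_j\frac1{\theta_j}\sum_i\theta_iH_{ij}.$$

By (3), $\inf_\theta\gamma=\rho$. For one channel, $\gamma=\rho$.

We call (1) *$p$th moment energy stable* over a class of uncertainties if

$$\sup_tE\Big(|x(t)|^2+\int_0^t|x|^2ds\Big)^{p/2}\le\kappa\,(|x_0|^2+d)^{p/2}, \tag{16}$$

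with $\kappa$ independent of $x_0$, of $d$, and of the member of the class. Let $\mu_p=\|Z\|_p$, where $Z$ is a standard Gaussian variable.

**Theorem 16.** *Let Assumption 1 hold, let $p\ge2$, and fix the weights.*

*(a) System (1) is $p$th moment energy stable over the sequentially energy bounded uncertainties if and only if $\eta_p^2\gamma<1$.*

*(b) Over the energy bounded uncertainties, it is $p$th moment energy stable if $(p-1)\gamma<1$, and it is not if $\mu_p^2\gamma>1$. These constants satisfy $p-1<e\,\mu_p^2$.*

**Proof.** Let

$$P_\theta=\int_0^\infty e^{A^\top t}\sum_i\theta_iC_i^\top C_i\,e^{At}dt,$$

so that $\sigma_j^2B_j^\top P_\theta B_j=\sum_i\theta_iH_{ij}$.

The two sufficiency proofs share the following preparation. Given $\gamma'>\gamma$, let $P=P_\theta+\varepsilon\int_0^\infty e^{A^\top t}e^{At}dt$ with $\varepsilon>0$ small. Then $P>0$ and

$$Q:=-(A^\top P+PA)=\sum_i\theta_iC_i^\top C_i+\varepsilon I,\qquad b_j:=B_j^\top PB_j\le\gamma'\theta_j/\sigma_j^2.$$

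We may assume $d>0$, since the case $d=0$ follows by letting $d\downarrow0$. Define

$$J(t)=3d+\int_0^tx^\top Qx\,ds,\qquad S(t)=\gamma'd+\sum_jb_j\int_0^tw_j^2\,ds,$$

$$L(t)=2\sum_j\int_0^tx^\top PB_jw_j\,dW_j.$$

By Assumption 1 and the BDG inequality, $E\sup_{s\le t}|x(s)|^2<\infty$ and $L$ is a martingale. Itô's formula and the Cauchy–Schwarz inequality give

$$d(x^\top Px)=-dJ+dS+dL,\qquad d[L]\le4\,x^\top Px\,dS. \tag{17}$$

At every time at which (6) holds,

$$\gamma'J-S\ge\gamma'd>0. \tag{18}$$

*Sufficiency in (a).* Choose $\gamma'$ with $\eta_p^2\gamma'<1$. Then $\gamma'<1$ by Lemma 6. Put $Y=x^\top Px+J$, so that $dY=dS+dL$.

The process $\gamma'Y-S$ is a continuous supermartingale. By (18) it is nonnegative at each $t_k$. Taking conditional expectations shows that it is nonnegative at all earlier times, and hence at all times. So $y=\sqrt Y$ always satisfies

$$y/\sqrt S\ge(\gamma')^{-1/2}>\eta_p.$$

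By (17), we can write $d[L]=4\lambda Y\,dS$ with $0\le\lambda(t)\le1$. Then $y$ has drift $(1-\lambda)\,dS/(2y)$, and $d[y]=\lambda\,dS$. By Lemma 6, the drift of $u(y,S)$ is

$$\Big(u_s+\frac{1-\lambda}{2y}u_y+\frac\lambda2u_{yy}\Big)dS=\frac{1-\lambda}2\Big(\frac{u_y}y-u_{yy}\Big)dS\le0.$$

On $r\ge(\gamma')^{-1/2}$, the ratio $\psi_p(r)/r^p$ lies between two positive constants. Hence $u(y,S)$ is a nonnegative supermartingale comparable to $Y^{p/2}$. It follows that $EY(t)^{p/2}\le\kappa Y(0)^{p/2}$, which gives (16).

*Sufficiency in (b).* Choose $q>p$ and $\gamma'>\gamma$ with $(q-1)\gamma'<1$. For $s>0$, let

$$U(y,s)=E|y+\sqrt s\,Z|^q.$$

This function is smooth and even in $y$, and $U_s=\frac12U_{yy}$. By homogeneity it is comparable to $(y^2+s)^{q/2}$. We claim that

$$U_y/y\le U_{yy}\le(q-1)U_y/y\qquad(y>0). \tag{19}$$

The function $U_{yy}=q(q-1)E|y+\sqrt sZ|^{q-2}$ is nondecreasing in $y\ge0$, because $|y+\sqrt sZ|$ is stochastically increasing in $y$. Since $U_y(0,s)=0$, the left inequality follows. Homogeneity gives $yU_{yy}+2sU_{ys}=(q-1)U_y$. Since $2U_{ys}=U_{yyy}\ge0$, the right inequality follows.

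Now put $y=(x^\top Px)^{1/2}$ and $\Lambda=\gamma'J-S$. By (18), $\Lambda$ is always positive. Since $U$ is even, $U(y,s)$ is twice continuously differentiable in $x$. Its Hessian relative to $P$ has eigenvalues $U_{yy}$ and $U_y/y$, so the Hessian is at most $U_{yy}P$. The drift of $U(y,\Lambda)$ is therefore at most

$$-\frac{U_y}{2y}\,dJ+\frac{U_{yy}}2\,dS+\frac{U_{yy}}2(\gamma'dJ-dS)=\frac12\Big(\gamma'U_{yy}-\frac{U_y}y\Big)dJ\le0,$$

where the last step uses (19).

Let $V=x^\top Px+\Lambda$ and $V^*=\sup_tV(t)$. The maximal inequality for nonnegative supermartingales gives $\Pr(V^*>r)\le\kappa(V(0)/r)^{q/2}$. Since $q>p$,

$$\|V^*\|_{p/2}\le\kappa V(0). \tag{20}$$

By (17) and (18), we have $(1-\gamma')(J(t)-J(0))\le V(0)+L(t)$ and $[L](t)\le4V^*J(t)$. Let $\tau$ be a bounded stopping time up to which $J$ is bounded. The BDG and Cauchy–Schwarz inequalities give

$$\|J(\tau)\|_{p/2}\le\kappa V(0)+\kappa\|V^*\|_{p/2}^{1/2}\,\|J(\tau)\|_{p/2}^{1/2}.$$

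With (20), this yields $\|J(\tau)\|_{p/2}\le\kappa V(0)$. Letting $\tau\uparrow\infty$ and using (20) again proves (16).

The two necessity proofs use only one channel $j$, chosen to attain the maximum that defines $\gamma$. Set the other amplitudes to zero, and write

$$w_j=\sigma_j\theta_j^{-1/2}v,\qquad b=\sigma_j\theta_j^{-1/2}B_j.$$

Then $dx=Ax\,dt+bv\,dW_j$, $\mathcal E_w(t)=\int_0^tv^2ds$ and $b^\top P_\theta b=\gamma$.

*Necessity in (a).* Suppose that $\eta_p^2\gamma\ge1$. Fix $y_0>\eta_p$, and let $y(s)=y_0+\beta(s)$ for a Wiener process $\beta$. For $N>y_0$, put

$$\tau_N=\inf\{s:\ y(s)=\eta_p\sqrt{1+s}\ \text{ or }\ y(s)=N\}.$$

Then $\tau_N\le N^2$, and

$$1+\tau_N\le y(\tau_N)^2/\eta_p^2\le\gamma\,y(\tau_N)^2. \tag{21}$$

The process $u(y(s),1+s)$, stopped at $\tau_N$, is a bounded martingale with positive initial value. It vanishes on the square root boundary and is at most $\kappa N^p$. So $\Pr(y(\tau_N)=N)\ge\kappa_0N^{-p}$, with $\kappa_0>0$ independent of $N$.

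Applying this at each level $r\in(y_0,N]$ gives

$$E\max_{s\le\tau_N}y(s)^p\ge\kappa_0\,p\log(N/y_0).$$

By Doob's inequality, $Ey(\tau_N)^p\to\infty$ as $N\to\infty$.

We realize this stopped process in a short burst. Take $x_0=y_0b$. For $\omega>0$, let

$$\beta(s)=\sqrt\omega\,W_j(s/\omega),\qquad v=\sqrt\omega\,\mathbf 1_{[0,\tau_N/\omega]},\qquad\delta=N^2/\omega.$$

The process $M(t)=y_0+\int_0^tv\,dW_j$ stays in $[0,N]$, and $M(\delta)=y(\tau_N)$. Also,

$$x(\delta)=bM(\delta)+\int_0^\delta e^{A(\delta-s)}AbM(s)\,ds.$$

So $|x(\delta)-b\,y(\tau_N)|\le\kappa N\delta$ almost surely. After time $\delta$ the system evolves freely, and its weighted observability Gramian over a growing horizon converges to $P_\theta$. Consequently, for fixed $N$ we can choose $\omega$ and a deterministic $t_*$ such that

$$\mathcal E_z(t)\ge\gamma\,y(\tau_N)^2-1\ge\tau_N=\mathcal E_w(t)\qquad(t\ge t_*).$$

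The second inequality is (21). This uncertainty is sequentially energy bounded with $d=0$. The initial state does not depend on $N$, while $E\,\mathcal E_z(\infty)^{p/2}\to\infty$ as $N\to\infty$. So (16) fails.

*Necessity in (b).* Suppose that $\mu_p^2\gamma>1$. Take $x_0=0$, $d=1$ and $0<\delta<T$. Starting from $I_0=1$, set $v=\sqrt{I_k/\delta}$ on $[kT,kT+\delta)$ and $v=0$ on the rest of that period, and put

$$I_{k+1}=\mathcal E_z((k+1)T)-\mathcal E_z(kT).$$

During period $k$ we have $\mathcal E_w(t)\le I_0+\dots+I_k=1+\mathcal E_z(kT)$. So $w$ is energy bounded.

Let $g(t)=(\sqrt{\theta_i}\,C_ie^{At}b)_i$ for $t\ge0$, and let $g(t)=0$ for $t<0$. Then $\int|g|^2dt=\gamma$. In $L^2(0,T;\mathbb R^m)$, the weighted output during period $k$ is an $\mathcal F_{kT}$-measurable function plus $\sqrt{I_k}\,\zeta_k$. Here $\zeta_k$ is independent of $\mathcal F_{kT}$ and has the law of

$$\zeta=\delta^{-1/2}\int_0^\delta g(\cdot-s)\,dW_j(s).$$

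Symmetry of $\zeta$ and convexity give

$$EI_{k+1}^{p/2}\ge E\|\zeta\|_{L^2(0,T)}^p\;EI_k^{p/2}.$$

The inner product of $\zeta$ with $g/\sqrt\gamma$ on $(0,T)$ is centered Gaussian. Its variance tends to $\gamma$ as $\delta\to0$ and $T\to\infty$. Since $\mu_p^2\gamma>1$, we can arrange that $E\|\zeta\|^p_{L^2(0,T)}>1$. Then $EI_k^{p/2}\to\infty$, and (16) fails.

Finally, Stirling's lower bound gives

$$\mu_p^p=\frac{2^{p/2}}{\sqrt\pi}\,\Gamma\Big(\frac{p+1}2\Big)\ge\sqrt{\frac2e}\,\Big(\frac{p+1}e\Big)^{p/2}.$$

Hence $e\mu_p^2\ge(2/e)^{1/p}(p+1)\ge(1-1/p)(p+1)>p-1$. ∎

Optimizing the weights in part (b) has a useful consequence. The LMI of Theorem 13 also guarantees (16) when the amplitudes are produced by arbitrary causal, nonlinear, time-varying operators with $L^2$ gains at most $\sigma_\ell$.

### B. Fundamental limitations in a single input case

Consider a single input plant under static state feedback, through one channel with mean gain $\mu\ne0$ and level $\sigma$:

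$$dx=(A_o+\mu BK)x\,dt+Bw\,dW,\qquad z=Kx.$$

Call $K$ stabilizing if $A_o+\mu BK$ is Hurwitz.

**Theorem 17.** *Let $-A_o$ be Hurwitz, let $(A_o,B)$ be controllable, and let $p\ge2$. There is a stabilizing $K$ that keeps the $p$th moment bounded under every moment bounded uncertainty if and only if*

$$2(p-1)\frac{\sigma^2}{\mu^2}\sum_i\lambda_i(A_o)<1.$$

*There is a stabilizing $K$ that gives $p$th moment energy stability over the sequentially energy bounded uncertainties if and only if the same inequality holds with $\eta_p^2$ in place of $p-1$.*

**Proof.** By [1, Section IV-A] (see also [23]), the infimum over stabilizing $K$ of the squared $\mathcal H_2$ norm of $K(sI-A_o-\mu BK)^{-1}B$ is $2\operatorname{tr}(A_o)/\mu^2$. With one channel, $\rho$ and $\gamma$ both equal $\sigma^2$ times this squared norm. Apply Theorems 13 and 16(a). ∎

## V. Higher Moment Controller Synthesis

Let the nominal system be formed from a plant and an LTI controller, as in [1].

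**Corollary 18.** *Let $p\ge2$, and suppose that the controller makes the nominal system internally stable and strictly proper. It keeps the $p$th moment bounded under every moment bounded uncertainty if and only if it mean square stabilizes the linear loop with the variances $(p-1)\sigma_\ell^2$.*

**Proof.** By Theorems 13 and 4, both properties are equivalent to $(p-1)\rho<1$. ∎

The synthesis LMIs of [1, Section V] therefore apply to every $p\ge2$, with no increase in size. A controller that minimizes $\rho$ maximizes the margin against moment bounded uncertainty for all these orders at once. The joint optimization over the controller and the scaling remains the nonconvex problem described in [1].

## VI. Example

Take $n$ states and $m=n^2$ channels indexed by pairs $(i,j)$, all with level $\sigma$. Let $A=-\frac12I$. Let $B_{(i,j)}$ be the $i$th coordinate vector and $C_{(i,j)}$ the transpose of the $j$th. Each row of $\tilde G$ sums to $n$, so $\rho=n\sigma^2$.

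In the linear loop,

$$d|x|^2=(\rho-1)|x|^2dt+2\sigma|x|^2d\beta$$

for a Wiener process $\beta$. Therefore

$$E|x(t)|^p=|x_0|^p\exp\Big\{\frac{pt}2\Big[\rho\Big(1+\frac{p-2}n\Big)-1\Big]\Big\}.$$

For $n=1$, the loop is $p$th moment exponentially stable exactly when $(p-1)\rho<1$. So the exponent $p_*$ cannot be improved in either part of Corollary 15. Likewise, $p-1$ cannot be replaced by a smaller universal constant in the sufficient condition of Theorem 16(b).

Now fix $p>2$ and $1/(p-1)\le\rho<1$. The $p$th moment of the linear loop is not exponentially stable for $n=1$, but it is for large $n$. Thus $\rho$ alone cannot decide higher moment stability of the linear loop. Under moment bounded uncertainty, Theorem 13 gives the same answer for every $n$.

## VII. Conclusion

For stable, strictly proper nominal systems with independent noises, the mean square small gain condition extends exactly to every moment order $p\ge2$. Under moment bounded uncertainty the condition is $(p-1)\rho<1$, and for $0<\rho<1$ the worst-case tail exponent is $1+1/\rho$. Under one sequential pathwise energy constraint the condition is $\eta_p^2\gamma<1$.

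Two questions remain open here. When the energy constraint holds at all times, we have located the threshold only within a factor $e$. When each of several channels has its own energy constraint, we have proved only sufficiency in terms of $\rho$.
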